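\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Ballot Size Needed for Majority Power and Veto Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kondratev and Nesterov measure a voting rule by the share of voters that can secure the victory of one of their favourite candidates. We ask how much a ballot must say for a given share to suffice. There are $m$ candidates, voting is sincere and takes one round, and all voters use the same deterministic ballot format. For electorates of arbitrary size, the mutual majority criterion requires exactly $2^{m-1}$ distinct ballots, and a quota $q\in[1/2,1)$ requires $\Theta(\log m+(1-q)m)$ bits. For neutral rules we find the exact optimum for every such quota: voters sort the candidates into tiers of geometrically growing size. In particular, $\lceil\log_2m\rceil+1$ tiers give the majority power of instant-runoff voting. With a fixed number $n$ of voters, the mutual majority criterion requires only $m^{1-1/\lceil n/2\rceil}$ bits, up to a factor $O(\log^2m)$. Minority protection costs more. For electorates of arbitrary size, proportional veto power requires the complete ranking, and its $(1+\varepsilon)$-approximation, $1/m\le\varepsilon\le1$, requires $m\log_2(1/\varepsilon)+O(m)$ bits.
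\end{abstract}

\maketitle

\section{Introduction}

Complaints about the plurality rule go back at least to \citet{Borda}: when a ballot carries one name, a divided majority can lose to a candidate it rejects. The usual remedy is to ask for the whole ranking. In this paper we ask how much of the ranking the remedy needs.

Consider the example in Table~\ref{tab:example}. The first two groups form a \textbf{mutual majority} of 55\%, since they place $b$ and $d$ above the other candidates. The plurality rule nevertheless elects $c$.

\begin{table}[ht]
\caption{A preference profile and its yes/no ballots}\label{tab:example}
\begin{tabular}{|l|c|c|c|}
\hline
share of voters & 30\% & 25\% & 45\%\\
\hline
ranking, from best to worst & $b,d,a,c$ & $d,b,c,a$ & $c,a,b,d$\\
\hline
Is $a$ better than $b$, $c$ and $d$? & no & no & no\\
Is $b$ better than $c$ and $d$? & yes & no & no\\
Is $c$ better than $d$? & no & no & yes\\
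\hline
\end{tabular}
\end{table}

Now let each voter answer only the three questions in the table. Elect the first candidate who gets a majority of positive answers, and elect $d$ if nobody does. This is the \textbf{successive procedure} of parliamentary voting \citep[see][]{Farquharson}, with all votes cast in advance. It elects $d$ here, and it respects every mutual majority in every profile. It uses 8 distinct ballots, whereas there are 24 rankings. Could a cleverer questionnaire use fewer? What if only a qualified majority has to be respected, or if the candidates must be treated equally?

\citet{KN} provide the scale on which such questions can be answered. A rule satisfies their \textbf{$(q,k,m)$-majority criterion} if, among $m$ candidates, any share of voters above $q$ that has a common set of $k$ best candidates obtains a winner from this set. They compute the minimal quota $q_k$ for many rules. It is $k/(k+1)$ for the plurality rule, $1/2$ for instant-runoff voting, and $(m-k)/m$ for the proportional veto core of \citet{Moulin}. We fix the quotas instead, and minimize the number of distinct ballots over all rules and all ways of summarizing a ranking.

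Table~\ref{tab:summary} presents the answers. Three of them deserve emphasis.

First, the size of the electorate matters. If it is unrestricted, the $m-1$ bits of the successive procedure are optimal for simple majorities. Three voters, however, need only about $\sqrt m$ bits each, and five voters about $m^{2/3}$ bits, ignoring logarithmic factors.

Second, for neutral rules the optimal ballot is a familiar one. To empower simple majorities it is enough that each voter names her best candidate, her best two, her best four, her best eight, and so on. No larger ratio between consecutive sets is allowed.

Third, protecting minorities takes more information than empowering majorities. If groups are to have exactly proportional veto power in every electorate, then no two rankings may share a ballot.

\begin{table}[ht]
\caption{Minimal number of bits in a ballot}\label{tab:summary}
\small
\begin{tabular}{|l|l|c|}
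\hline
Requirement & Bits & Theorem\\
\hline
quota $1/2$ & $m-1$ & \ref{th:half}\\
quota $q$ & $\Theta(\log m+(1-q)m)$ & \ref{th:general}\\
fixed quota $q$, fixed $n$ & $m^{1-1/\lceil(1-q)n\rceil}$, up to a factor $O(\log^2m)$ & \ref{th:few}\\
fixed quota $q$, neutral rule & $mH(q)/q+O(\log^2m)$ & \ref{th:neutral}\\
proportional veto power & $\log m!$ & \ref{th:veto}\\
the same within a factor $1+\varepsilon$ & $m\log(1/\varepsilon)+O(m)$ & \ref{th:veto}\\
\hline
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize\emph{Notes}: Here $1/2\le q<1$, $1/m\le\varepsilon\le1$, and $H$ is the binary entropy. The number of voters $n$ is unrestricted except in the third row. Throughout the paper $\log$ is binary.}
\end{table}

The number of distinct messages was studied as a property of voting rules by \citet{Sato09,Sato16}, who obtained characterizations of the plurality rule and of plurality with runoff. \citet{Segal} gives a general theory of the communication required by social choice rules. \citet{CS} bound the interactive communication needed to compute particular rules; for instant-runoff voting see also \citet{PDL}. \citet{Mandal} trade communication against utilitarian welfare.

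The closest work is by \citet{Kempe}, whose model of ballots we use. He proves that $b$-bit ballots force a metric distortion of order at least $m/b$, and he matches this up to a logarithmic factor using truncated rankings. Our Theorem~\ref{th:product} adapts his induction on the last-ranked candidate to quotas. That the successive procedure respects mutual majorities is an elementary fact for which we claim no novelty. The main contributions are Theorems~\ref{th:general} to~\ref{th:veto}, which to our knowledge are new. We credit the tools they borrow where they are used.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:remarks} discusses their limits and what remains open. All proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Voting Problem}

There are $n\ge1$ voters and a set $A$ of $m\ge2$ candidates. Write $[m]=\{1,\dots,m\}$. A \textbf{ranking} is a bijection $\sigma:[m]\to A$, where $\sigma(1)$ is the best candidate. Its \textbf{top sets} are $T_k(\sigma)=\{\sigma(1),\dots,\sigma(k)\}$. A \textbf{profile} assigns a ranking to each voter. A \textbf{voting rule} maps each profile to a nonempty choice set of candidates. It is \textbf{neutral} if renaming the candidates in a profile renames the choice set in the same way.

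A rule satisfies the \textbf{$(q,k,m)$-majority criterion}, $1\le k<m$, if its choice set is included in $B$ whenever more than $qn$ voters have the top set $B$ of size $k$. For $q=1$ this is no restriction. The rule satisfies the \textbf{$q$-mutual majority criterion} if it satisfies the $(q,k,m)$-majority criterion for every $k$. The case $q=1/2$ is the \textbf{mutual majority criterion}. Unless stated otherwise, a criterion must hold for every number of voters.

\subsection{Ballot Formats}

A \textbf{ballot format} is a partition of the set of rankings. Its cells are called \textbf{ballots}, and each voter casts the ballot that contains her ranking. The \textbf{size} of a format is the number $N$ of its ballots, and $\log N$ is its number of \textbf{bits}. A rule \textbf{uses} a format if its choice set depends only on the list of ballots cast. The rule need not be anonymous.

A format \textbf{supports} quotas $(q_1,\dots,q_{m-1})\in(0,1]^{m-1}$ if some rule that uses it satisfies the $(q_k,k,m)$-majority criterion for each $k$. If all $q_k$ equal $q$, we say that it supports $q$. For $1/2\le q<1$ we study three numbers:
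\begin{itemize}
\item $N(q,m)$, the least size of a format that supports $q$;
\item $N_n(q,m)$, the least size when only profiles with exactly $n$ voters are considered;
\item $N^*(q,m)$, the least size when the rule must be neutral and $n$ is unrestricted.
\end{itemize}

Two kinds of format play a special role.

An \textbf{agenda} is an ordering $a_1,\dots,a_m$ of $A$. A voter \textbf{marks} $a_j$ if she prefers it to all of $a_{j+1},\dots,a_m$. In particular, she always marks $a_m$. In the \textbf{agenda format} she reports the candidates she marks.

The \textbf{tiered format} with cut points $1\le t_1<\dots<t_g=m$ asks for the sets $T_{t_1}(\sigma),\dots,T_{t_g}(\sigma)$. Thus the voter sorts the candidates into $g$ tiers of prescribed sizes and does not order them within a tier.

\section{Results}\label{sec:results}

\subsection{Majority Power in Arbitrary Electorates}

We start with an inequality that ties all the quotas of a rule to the size of its format.

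\begin{theorem}\label{th:product}
If a format of size $N$ supports $(q_1,\dots,q_{m-1})$, then
\[
N\cdot q_1q_2\cdots q_{m-1}\ge1.
\]
\end{theorem}

The plurality rule and the inverse plurality rule both have $N=m$. Their quotas are $q_k=k/(k+1)$ and $(1,\dots,1,1/m)$, respectively \citep[Theorems 1 and 11]{KN}. Both attain equality, so none of their quotas can be lowered without raising another one or adding ballots. Equality is also attained when every quota is $1/2$.

\begin{theorem}\label{th:half}
For each $m\ge2$, $N(1/2,m)=2^{m-1}$. The agenda format is optimal.
\end{theorem}

A higher quota permits a shorter ballot.

\begin{theorem}\label{th:general}
For each $m\ge2$ and each $q\in(1/2,1)$,
\[
\max\Bigl\{m,\ \Bigl(\frac1q\Bigr)^{m-1}\Bigr\}\le N(q,m)\le
\min\Bigl\{2^{m-1},\ m^3\Bigl(\frac{q}{2q-1}\Bigr)^{m-1}\Bigr\}.
\]
In particular, $\log N(q,m)=\Theta(\log m+(1-q)m)$, with absolute constants.
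\end{theorem}

Per candidate, the bounds are $\log(1/q)$ and $\min\{1,\log(q/(2q-1))\}$ bits. Their ratio is always below $1.71$, and it tends to $1$ both as $q\to1/2$ and as $q\to1$. The second upper bound comes from a covering code. The voter picks, from a fixed list, a ranking whose top sets lie inside suitably larger top sets of her own ranking.

\subsection{Majority Power in Small Electorates}

The proof of Theorem~\ref{th:product} uses many voters. A small committee that faces many alternatives can do better. The relevant parameter is
\[
s=\lceil(1-q)n\rceil,
\]
the least number of voters that is certain to include a member of every coalition of more than $qn$ voters.

\begin{theorem}\label{th:few}
For each $m\ge2$, $n\ge1$ and $q\in[1/2,1)$,
\[
\frac{1-q}{4}\,m^{1-1/s}\le\log N_n(q,m)\le 8s\,m^{1-1/s}\log^2(m+1).
\]
\end{theorem}

For the mutual majority criterion the exponent is $1/2$ with three or four voters, $2/3$ with five or six, and so on. For fixed $q$, the number of bits is $o(m)$ when $n=o(\log m/\log\log m)$, and it is of order $m$ once $s\ge\log m$.

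The construction uses many agendas, chosen so that every ranking marks few candidates on the average agenda. The agendas are arranged in an $s$-dimensional grid, and each voter reports on only a small part of it. Any $s$ voters still report on a common agenda. This combines two known devices: min-wise hashing \citep{Broder} and grid quorum systems \citep{Maekawa,NW}. A related use of slowly changing functions of a set appears in \citet{Berger}.

\subsection{Neutral Voting Rules}

An agenda treats the candidates unequally, while a tiered format does not. The next theorem determines the majority power available from every tiered format.

\begin{theorem}\label{th:tiers}
For each $m\ge2$ and $q\in[1/2,1)$, the tiered format with cut points $t_1<\dots<t_g=m$ supports $q$ if and only if
\begin{equation}\label{eq:tiers}
t_1=1\qquad\text{and}\qquad t_i\ge(1-q)\,t_{i+1}\quad\text{for each }i<g.
\end{equation}
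In this case the rule can be chosen anonymous and neutral.
\end{theorem}

Thus the least number of tiers for the mutual majority criterion is $\lceil\log m\rceil+1$. The cut points $1,3,9,27,\dots$ give the quota $2/3$. A winner is found by discarding pairs of ballots that cannot come from the same mutual majority, as in the majority algorithm of \citet{BM}, and then counting approvals on the remaining ballots.

A neutral rule might use a quite different ballot. For example, it might ask which candidates occupy the even positions, or ask for the cyclic order of some positions. No such ballot is smaller than the best tiered one.

\begin{theorem}\label{th:neutral}
Let $m\ge2$ and $q\in[1/2,1)$. Put $u_0=m$ and $u_{j+1}=\lceil(1-q)u_j\rceil$, and let $J$ be the first index with $u_J=1$. Then
\[
N^*(q,m)=\frac{m!}{\prod_{j=0}^{J-1}(u_j-u_{j+1})!},
\]
and the tiered format with cut points $u_J<\dots<u_0$ is optimal. For fixed $q$,
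\[
\log N^*(q,m)=\frac{H(q)}{q}\,m+O(\log^2m),
\]
where $H(q)=-q\log q-(1-q)\log(1-q)$.
\end{theorem}

For the mutual majority criterion, neutrality asymptotically doubles the number of bits. Table~\ref{tab:numbers} gives some exact values.

\begin{table}[ht]
\caption{Minimal number of distinct ballots, with $n$ unrestricted}\label{tab:numbers}
\begin{tabular}{|l|r|r|r|}
\hline
Requirement & $m=4$ & $m=8$ & $m=16$\\
\hline
quotas of the plurality rule & 4 & 8 & 16\\
mutual majority & 8 & 128 & 32,768\\
mutual majority, neutral rule & 12 & 840 & 10,810,800\\
proportional veto power & 24 & 40,320 & $16!\approx2.1\cdot10^{13}$\\
\hline
\end{tabular}
\end{table}

\subsection{Veto Power}

A group that confines the winner to its best $m-l$ candidates vetoes its worst $l$. Under the proportional veto core, any share above $l/m$ can do so \citep[Theorem 9]{KN}. For $\varepsilon\ge0$, let $V(\varepsilon,m)$ be the least size of a format that supports the quotas
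\begin{equation}\label{eq:veto}
q_{m-l}=\min\Bigl\{1,\ (1+\varepsilon)\frac lm\Bigr\},\qquad l=1,\dots,m-1.
\end{equation}

\begin{theorem}\label{th:veto}
Let $m\ge2$.\\
1) If $0\le\varepsilon\le1/m$, then $V(\varepsilon,m)=m!$.\\
2) If $1/m\le\varepsilon\le1$, then
\[
\Bigl(\frac1{6e^2\varepsilon}\Bigr)^m\le V(\varepsilon,m)\le\Bigl(\frac{4e}{\varepsilon}\Bigr)^m,
\]
and the upper bound is achieved by a neutral rule that uses a tiered format.
\end{theorem}

Here the tiers grow geometrically from the bottom of the ranking, whereas for majority power they grow from the top.

\section{Concluding Remarks}\label{sec:remarks}

The quotas of \citet{KN} determine how long a ballot has to be. The guarantees that instant-runoff voting gives to mutual majorities need only a vanishing fraction of the $\log m!$ bits of a ranking. Exactly proportional veto power needs all of them.

\medskip
\textbf{Remaining gaps.} Theorems~\ref{th:half}, \ref{th:tiers} and~\ref{th:neutral} are exact. For fixed $q\in(1/2,1)$ we have not determined the number of bits per candidate in Theorem~\ref{th:general}, and we do not know whether it is $\log(1/q)$. Theorem~\ref{th:few} determines the exponent but leaves a factor of order $\log^2m$, even for three voters.

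\medskip
\textbf{Limitations.} The lower bounds assume one round and one deterministic format common to all voters. With many rounds, instant-runoff voting needs only $O(\log^2m)$ bits per voter on average \citep{CS}. The covering format in Theorem~\ref{th:general} and the grid format in Theorem~\ref{th:few} are obtained by the probabilistic method and are not meant for practical use. We have not studied strategic voting, or which other axioms the optimal formats permit.

\medskip
\textbf{Summary.} A society that wants neutrality and the mutual majority criterion need not ask for rankings. Among 16 candidates, five tiers of sizes $1,1,2,4,8$ suffice, and no neutral rule satisfies the criterion with fewer distinct ballots.

\bigskip
\noindent{\bf Appendix}

\medskip
Fix a format and quotas. A set $B$ is \textbf{possible} for a ballot, or for a voter who casts it, if $B$ is a top set of some ranking in this ballot. Given a list of $n$ ballots, a set $B$ with $1\le|B|<m$ is a \textbf{claim} if it is possible for more than $q_{|B|}n$ of them.

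\begin{lemma}\label{lem:claims}
A format supports the quotas if and only if, for every list of ballots, some candidate belongs to all claims. The same holds for each fixed $n$. If the format is invariant under renaming the candidates and supports the quotas, the rule can be chosen anonymous and neutral.
\end{lemma}

\begin{proof}
If $B$ is a claim, then some profile produces the given ballots and has more than $q_{|B|}n$ voters with top set $B$. Hence the choice set must be included in every claim. Conversely, select all candidates that belong to every claim. This rule satisfies the criteria and has the stated symmetries.
\end{proof}

Taking a single voter, we see that if a format supports quotas with $q_1<1$, then every ballot determines the best candidate.

The next lemma uses a variant of Bucklin's rule.

\begin{lemma}\label{lem:cert}
Fix $n$ and $q<1$, and let $s=\lceil(1-q)n\rceil$. Suppose that every ballot specifies sets $X_1,\dots,X_m$ with $X_k\subseteq T_k(\sigma)$ for each ranking $\sigma$ in it. Suppose also that whenever more than $qn$ voters share a top set of size $k\le m$, some candidate belongs to $X_k$ for at least $s$ voters. Then the format supports $q$ for $n$ voters.
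\end{lemma}

\begin{proof}
Let $k^*$ be the least $k$ such that some candidate belongs to $X_k$ for at least $s$ voters, and select all candidates with this property at $k^*$. The hypothesis for $k=m$ shows that $k^*$ exists. If more than $qn$ voters share a top set $B$, then $k^*\le|B|$. At most $s-1$ voters are outside this coalition. So every selected candidate is among the best $k^*$ for some member of the coalition, and therefore lies in $B$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:product}.}

We choose distinct candidates $c_m,c_{m-1},\dots,c_2$ in turn. Given $c_{j+1},\dots,c_m$, let $S_j$ be the set of the other $j$ candidates. Let $M_j$ be the set of ballots that contain a ranking with $\sigma(i)=c_i$ for all $i>j$. Then $M_j$ is nonempty and $|M_m|=N$.

For $j\ge2$, cast each ballot of $M_j$ once. The sets $S_j\setminus\{c\}$, $c\in S_j$, have no common candidate. By Lemma~\ref{lem:claims}, one of them is not a claim; let it be $S_j\setminus\{c_j\}$. This set is possible for every ballot in $M_{j-1}\subseteq M_j$, so $|M_{j-1}|\le q_{j-1}|M_j|$. Therefore $1\le|M_1|\le q_1\cdots q_{m-1}N$. \qed

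\medskip
\noindent\textbf{Proof of Theorem~\ref{th:half}.}

The lower bound follows from Theorem~\ref{th:product}. The agenda format has at most $2^{m-1}$ ballots. Select the first candidate on the agenda who is marked by more than half of the voters.

Let more than half of the voters share a top set $B$, and let $a_j$ be the last member of $B$ on the agenda. All these voters mark $a_j$. None of them marks an earlier candidate outside $B$, since they prefer $a_j$ to it. Hence the winner is in $B$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:general}.}

The lower bounds follow from the remark after Lemma~\ref{lem:claims} and from Theorem~\ref{th:product}. The bound $2^{m-1}$ follows from Theorem~\ref{th:half}.

Put $\theta=(1-q)/q\in(0,1)$ and $x_k=\lceil\theta k\rceil\le k$. Say that a ranking $\tau$ \emph{covers} $\sigma$ if $T_{x_k}(\tau)\subseteq T_k(\sigma)$ for all $k$. Since $x_k$ is nondecreasing, this is equivalent to
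\[
\sigma(k)\notin T_{x_{k-1}}(\tau),\qquad k=2,\dots,m.
\]
Fix $\tau$, and reveal a uniformly random $\sigma$ from the bottom. If these conditions hold at all positions greater than $k$, then the $k$ remaining candidates include $T_{x_{k-1}}(\tau)$. Hence $\tau$ covers $\sigma$ with probability
\[
p=\prod_{k=2}^m\Bigl(1-\frac{x_{k-1}}k\Bigr)\ge\prod_{k=2}^m\frac{(1-\theta)(k-1)}{k}=\frac{(1-\theta)^{m-1}}m .
\]
By symmetry, the probability is the same for fixed $\sigma$ and random $\tau$.

Draw $\lfloor m^2/p\rfloor$ independent uniformly random rankings. The expected number of rankings that none of them covers is at most $m!\,e^{-(m^2-1)}<1$. So there is a list of at most $m^3(1-\theta)^{-(m-1)}$ rankings that covers every ranking. Note that $1-\theta=(2q-1)/q$.

A voter reports the first ranking $\tau$ on this list that covers her own. Set $X_k=T_{x_k}(\tau)$. If more than $qn$ voters share a top set $B$ of size $k$, their sets $X_k$ lie in $B$ and have total size greater than $qn\theta k=(1-q)nk$. Some member of $B$ therefore lies in more than $(1-q)n$ of these sets, and hence in at least $s$. Lemma~\ref{lem:cert} applies for every $n$.

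Finally, the two rates per candidate are $\log(1+\theta)$ and $\min\{1,-\log(1-\theta)\}$. Their ratio increases on $(0,1/2]$ and decreases on $[1/2,1)$, so it is at most $1/\log(3/2)<1.71$. Since $1-q\le\log(1/q)\le2(1-q)$, the last assertion follows. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:few}.}

\emph{Lower bound.} Define $S_j$ and $M_j$ as in the proof of Theorem~\ref{th:product}, but choose $c_j$ as follows. For $c\in S_j$, let $\delta_c$ be the fraction of ballots in $M_j$ for which $S_j\setminus\{c\}$ is not possible. Let $c_j$ maximize $\delta_c$, and call the maximum $\delta$.

Draw $n$ ballots independently and uniformly from $M_j$. The set $S_j\setminus\{c\}$ fails to be a claim exactly when it is not possible for at least $s$ of them. This has probability at most $\binom ns\delta^s\le(en\delta/s)^s$. By Lemma~\ref{lem:claims}, in every outcome one of these sets fails to be a claim. Thus $1\le m(en\delta/s)^s$, and so
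\[
\delta\ge\frac{1-q}{e}\,m^{-1/s}.
\]
Also $|M_{j-1}|\le(1-\delta)|M_j|\le e^{-\delta}|M_j|$. Combining the $m-1$ steps gives $\ln N\ge(m-1)(1-q)m^{-1/s}/e$. The bound follows because $m-1\ge m/2$ and $2e\ln2<4$.

\emph{Upper bound.} Let $r(\sigma,\pi)$ be the number of candidates that ranking $\sigma$ marks on agenda $\pi$. The candidate $\sigma(k)$ is marked exactly when it is the last member of $T_k(\sigma)$ on the agenda. For a uniformly random agenda, the relative positions of $\sigma(k)$ within $T_k(\sigma)$, $k=1,\dots,m$, are independent and uniform. Therefore
\[
\mathbb E\,2^{r(\sigma,\pi)}=\prod_{k=1}^m\Bigl(1+\frac1k\Bigr)=m+1.
\]

Put $w=\lfloor m^{1/s}\rfloor$, so that $w\ge m^{1/s}/2$ and $w^s\le m$. Take an independent random agenda $\pi_z$ for each point $z$ of the grid $[w]^s$. Then
\[
\mathbb E\sum_\sigma2^{\sum_z r(\sigma,\pi_z)}=m!\,(m+1)^{w^s}\le(m+1)^{2m}.
\]
Hence we can fix the agendas so that
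\begin{equation}\label{eq:marks}
\sum_{z}r(\sigma,\pi_z)\le2m\log(m+1)\qquad\text{for every ranking }\sigma.
\end{equation}

For each direction $i\in[s]$, the grid splits into $w$ slices $\{z:z_i=y\}$. Let $y_i(\sigma)$ be the first value of $y$ whose slice contributes least to the sum in \eqref{eq:marks}. A voter with ranking $\sigma$ lists every candidate that she marks on some agenda in one of her $s$ chosen slices, together with its exact position in $\sigma$. The list has at most
\[
R=4s\,m^{1-1/s}\log(m+1)
\]
entries, each one of $m^2$ pairs. So there are at most $(m^2+1)^R\le(m+1)^{2R}$ ballots, as required.

Let $X_k$ consist of the listed candidates whose position is at most $k$. Suppose that more than $qn$ voters share a top set $B$ of size $k$. Since $q\ge1/2$, there are at least $s$ of them. Take $s$ of them, with rankings $\sigma_1,\dots,\sigma_s$. The point
\[
z=\bigl(y_1(\sigma_1),\dots,y_s(\sigma_s)\bigr)
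\]
lies in a chosen slice of each of these voters. They all mark the last member of $B$ on the agenda $\pi_z$. This candidate belongs to $X_k$ for all $s$ voters, and Lemma~\ref{lem:cert} applies. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:tiers}.}

\emph{Necessity.} A ballot must determine the best candidate, so $t_1=1$. Suppose that $t_i<(1-q)t_{i+1}$. Fix a set $Y$ of size $t_{i+1}$. For each $X\subset Y$ of size $t_i$, take one voter with top sets $X$ and $Y$. For $c\in Y$, the set $Y\setminus\{c\}$ is possible for every voter with $c\notin X$, that is, for a share $1-t_i/t_{i+1}>q$. These claims have no common candidate, contrary to Lemma~\ref{lem:claims}.

\emph{Sufficiency.} Assume \eqref{eq:tiers}, and consider a list of ballots with at least one claim. Say that a set $B$ has \emph{level} $i$ if $t_i\le|B|<t_{i+1}$. Since $t_1=1$, every claim has a level. Let $i$ be the least level of a claim. Write $X_v$ and $Y_v$ for the top sets of voter $v$ of sizes $t_i$ and $t_{i+1}$. A set $B$ of level $i$ is possible for $v$ exactly when $X_v\subseteq B\subseteq Y_v$.

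Say that voters $u$ and $v$ \emph{clash} if $X_u\not\subseteq Y_v$ or $X_v\not\subseteq Y_u$. No set of level $i$ is possible for both voters of a clashing pair. Remove clashing pairs one at a time until none is left. Suppose that $r$ pairs are removed, so that $n'=n-2r$ voters remain. Since $q\ge1/2$, each claim of level $i$ is possible for more than
\[
qn-r\ge qn'
\]
remaining voters. In particular, some voter $u$ remains.

Every remaining voter $v$ has $X_v\subseteq Y_u$. By averaging over $Y_u$, some candidate $c$ belongs to $X_v$ for at least $n't_i/t_{i+1}\ge(1-q)n'$ remaining voters. Each claim of level $i$ is possible for one of these voters, and so it contains $c$.

Finally, let $B'$ be a claim of a greater level, and let $B$ be a claim of level $i$. Each is possible for more than half of all voters, so both are possible for some voter $v$. Then $c\in B\subseteq Y_v\subseteq B'$. Thus $c$ belongs to all claims, and Lemma~\ref{lem:claims} applies. \qed

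\medskip
\noindent\textbf{Proof of Theorem~\ref{th:neutral}.}

The sequence $u_j$ decreases strictly until it reaches $1$, and then stays there. Its values satisfy \eqref{eq:tiers}, so Theorem~\ref{th:tiers} gives the upper bound. We prove the lower bound in three steps.

\emph{Step 1: reduction to groups.} Take a neutral rule that satisfies the $q$-mutual majority criterion. Write $\sigma\sim\sigma'$ if replacing $\sigma$ by $\sigma'$, for any one voter in any profile, never changes the choice set. This is an equivalence relation. The rule uses the corresponding format, and any other format it uses has at least as many ballots.

By neutrality, $\sim$ is invariant under renaming the candidates. Hence the set
\[
G=\{h\in\mathrm{Sym}(m):\sigma\sim\sigma h\}
\]
does not depend on $\sigma$. It is a subgroup, and the ballots are the $m!/|G|$ sets $\sigma G$. Call a group \emph{admissible} if the format defined by it in this way supports $q$. For $m=1$ we regard the trivial group as admissible.

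\emph{Step 2: reduction to tiers.} We show by induction on $m$ that for each admissible $G$ there are cut points satisfying \eqref{eq:tiers} such that
\begin{equation}\label{eq:group}
|G|\le\prod_{i<g}(t_{i+1}-t_i)!.
\end{equation}
The case $m=1$ is trivial. Let $m\ge2$, and let $O$ be the orbit of position $m$ under $G$. Put $P=[m]\setminus O$ and $t=|P|<m$.

The set $A\setminus\{c\}$ is possible for $\sigma G$ exactly when $c\in\sigma(O)$. In the profile that contains each ranking once, this holds for a share $|O|/m$ of the voters, for every $c$. Lemma~\ref{lem:claims} gives $|O|\le qm$, that is, $t\ge(1-q)m>0$.

Let $K$ consist of the elements of $G$ that fix every position in $O$. It is the kernel of the action on $O$, so $|G|\le(m-t)!\,|K|$. Identify $P$ with $[t]$ in increasing order, and regard $K$ as a subgroup of $\mathrm{Sym}(t)$.

We show that $K$ is admissible. If not, there is a profile on a set $A'\subset A$ of $t$ candidates whose claims, in the format of $K$, have no common candidate. Fix a bijection $f:O\to A\setminus A'$. Extend each ranking to $A$ by placing $A'$ in the positions $P$, in the given order, and filling $O$ according to $f$.

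Let $B'$ be a claim of the original profile, and let $k$ be the $|B'|$-th smallest element of $P$. Since $K$ fixes $O$ pointwise, the set $B'\cup f(O\cap[k])$ is possible in the format of $G$ for every voter for whom $B'$ was possible. So it is a claim of the extended profile, and it meets $A'$ exactly in $B'$. Thus every candidate in $A'$ is missing from some claim. Every $c\notin A'$ is missing from the claim $A\setminus\{c\}$, which is possible for all voters. This contradicts the admissibility of $G$.

Applying the induction hypothesis to $K$ and appending the cut point $m$ proves \eqref{eq:group}.

\emph{Step 3: the best tiers.} Take any cut points satisfying \eqref{eq:tiers}. The sizes $d_i=t_{i+1}-t_i$ sum to $m-1$ and satisfy $d_i\le qt_{i+1}$. Choose indices $i_1>\dots>i_j$, and put $r_0=m$ and $r_l=m-d_{i_1}-\dots-d_{i_l}$. Then $t_{i_l+1}\le r_{l-1}$, so
\[
r_l=r_{l-1}-d_{i_l}\ge(1-q)r_{l-1}.
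\]
Since $r_l$ is an integer, induction gives $r_l\ge u_l$. Thus any $j$ of the numbers $d_i$ sum to at most
\[
m-u_j=\sum_{l<j}(u_l-u_{l+1}).
\]
After padding with zeros, the vector $(u_l-u_{l+1})_l$ therefore majorizes $(d_i)_i$. The function $d\mapsto\log d!$ is convex on the nonnegative integers, so Karamata's inequality gives $\prod_i d_i!\le\prod_l(u_l-u_{l+1})!$. Together with \eqref{eq:group}, this proves the exact formula.

For the estimate, write $N^*(q,m)=\prod_{j<J}\binom{u_j}{u_{j+1}}$. For fixed $q$ we have $J=O(\log m)$ and $u_j=(1-q)^jm+O(1)$, so $\sum_{j<J}u_j=m/q+O(\log m)$. By Stirling's formula, the logarithm of the $j$-th factor is $u_jH(q)+O(\log m)$. Summing over $j$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:veto}.}

\emph{Lower bounds.} Let a format support \eqref{eq:veto}. Suppose that two sets $B\ne B'$ of size $k$ are possible for the same ballot, and put $d=|B\setminus B'|$. We show that
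\begin{equation}\label{eq:close}
d\le\frac{\varepsilon m}{1+\varepsilon}.
\end{equation}
Otherwise $(1+\varepsilon)(m-d)<m$, and in particular $q_k<1$. If $d=k$, one voter who casts this ballot creates two disjoint claims.

If $d<k$, put $B''=A\setminus(B\cap B')$. Then
\[
q_k+q_{|B''|}\le(1+\varepsilon)\frac{(m-k)+(k-d)}m<1.
\]
Choose a rational number $x$ with $q_k<x<1-q_{|B''|}$. Let a share $x$ of the voters cast the given ballot, and let the others have the top set $B''$. Then $B$, $B'$ and $B''$ are claims with no common candidate. Both cases contradict Lemma~\ref{lem:claims}, which proves \eqref{eq:close}.

If $\varepsilon\le1/m$, the right side of \eqref{eq:close} is below $1$. Each ballot then determines all top sets, so there are $m!$ ballots.

If $\varepsilon\ge1/m$, any two rankings $\sigma,\sigma'$ in one ballot satisfy
\[
\sum_{c\in A}\bigl|\sigma^{-1}(c)-\sigma'^{-1}(c)\bigr|=\sum_{k=1}^{m}\bigl|T_k(\sigma)\,\triangle\,T_k(\sigma')\bigr|\le D,\qquad D=\lfloor2\varepsilon m^2\rfloor.
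\]
The number of vectors in $\mathbb Z^m$ with $\ell_1$-norm at most $D$ is at most
\[
2^m\binom{D+m}m\le\bigl(2e(2\varepsilon m+1)\bigr)^m\le(6e\varepsilon m)^m.
\]
This bounds the number of rankings in a ballot. Since $m!\ge(m/e)^m$, there are at least $(6e^2\varepsilon)^{-m}$ ballots.

\emph{Upper bounds.} Let $0\le\varepsilon\le1$. Put $b_0=0$ and
\[
b_j=\min\bigl\{m,\ \lfloor(1+\varepsilon)(b_{j-1}+1)\rfloor\bigr\},
\]
stopping at $b_g=m$. Voter $v$ reports, for each $j$, the set $Z_j(v)$ of her worst $b_j$ candidates. This is a tiered format.

Fix a list of ballots. Call a set $L$ \emph{vetoed} if $A\setminus L$ is a claim. Its \emph{backers} are the voters for whom $A\setminus L$ is possible. Its \emph{level} is the index $j$ with $b_{j-1}<|L|\le b_j$. A vetoed set of level $j$ has more than $(1+\varepsilon)|L|n/m\ge b_jn/m$ backers, and each backer $v$ has $Z_{j-1}(v)\subseteq L\subseteq Z_j(v)$.

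The level of a candidate is the greatest level of a vetoed set that contains it. The level of a voter is the greatest level of a vetoed set that she backs. Either is undefined if there is no such set. Let $m_j$ candidates and $n_j$ voters have level $j$.

Let a candidate $c$ of level $j$ belong to a vetoed set $L$ of level $j$. Every backer $v$ of $L$ has level exactly $j$. Indeed, if she backed a vetoed set $L'$ of a greater level, then $c\in L\subseteq Z_j(v)\subseteq L'$, contrary to the level of $c$.

Now count the pairs $(c,v)$ in which both have level $j$ and $c\in Z_j(v)$. If $m_j>0$, we get $m_jb_jn/m<n_jb_j$, that is, $m_j<mn_j/n$. Hence $\sum_jm_j<m$. Some candidate lies in no vetoed set, and therefore in every claim. By Lemma~\ref{lem:claims}, a neutral rule on this format achieves the quotas \eqref{eq:veto}. As no format has more than $m!$ ballots, part 1 is proved.

It remains to count the ballots for $\varepsilon>0$. Put $d_j=b_j-b_{j-1}$ and $b=b_{g-1}$. For $j<g$ we have $d_j>\varepsilon(b_{j-1}+1)\ge\varepsilon b_j/2$. Hence
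\[
\prod_{j<g}d_j!\ge\prod_{j<g}\Bigl(\frac{d_j}e\Bigr)^{d_j}\ge\prod_{l=1}^{b}\frac{\varepsilon l}{2e}=\Bigl(\frac\varepsilon{2e}\Bigr)^b\,b!.
\]
Since $d_g=m-b$, the number of ballots is
\[
\frac{m!}{\prod_{j\le g}d_j!}\le\binom mb\Bigl(\frac{2e}\varepsilon\Bigr)^b\le\Bigl(\frac{4e}\varepsilon\Bigr)^m .
\]
This proves part 2. \qed

\end{document}
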